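\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Df}{D_f}
\newcommand{\Ef}{\mathcal{E}_f}

\title{On Entropy-Adapted Divergences: A Short Proof by Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the reconstruction of a probability distribution from $k$ generalized moments by minimization of an $f$-divergence. The divergence is called \emph{entropy-adapted} when the reconstruction is always a closest point to the unknown distribution in the associated parametric family. Bec, Le Corre and Garivier proved that, for any linearly independent moment functions, the only entropy-adapted $C^2$ $f$-divergences are the multiples of the Kullback--Leibler (KL) divergence. We give a short proof of this theorem, with no case distinction, from the intermediate value theorem and one first derivative. It applies to every $C^1$ generator and uses the hypothesis on a single space of $k+2$ points.
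\end{abstract}

\noindent\textbf{Keywords:} Moment matching; $f$-divergences; information projection; Kullback--Leibler divergence

\section{Introduction}

\subsection{Reconstruction from moments}

A finite list of expectations rarely identifies a probability distribution, so a rule is needed to choose among the candidates. The maximum-entropy rule \citep{jaynes1957} takes the candidate with the smallest KL divergence to a reference measure. As the prescribed expectations vary, the selected distributions form an exponential family. The rule comes with a guarantee: no member of that family is closer in KL to the true distribution than the one with the correct moments \citep{csiszar1975}. This is what allows the reconstruction error to be bounded by approximation theory \citep{barron1991}.

\subsection{$f$-divergences and characterizations of KL}

The same rule can be run with any of the $f$-divergences of \citet{csiszar1967} and \citet{ali1966}, and it then produces a deformed exponential family. \citet[Theorem~10]{bec2026} showed that the guarantee is lost: whichever moment functions are used, a $C^2$ $f$-divergence that retains it is proportional to KL. Theirs is the only proof we know of. It applies the Lagrange multiplier rule in the natural parameter of the family, and much of its length goes into handling the zeros of $f''$ and irregular moment functions.

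Other properties are known to isolate KL. They include consistency axioms for inference rules \citep{csiszar1991,tresor2026}, and being at once an $f$-divergence and a Bregman divergence on the simplex \citep{csiszar1991,amari2009,jiao2014}. As \citet[Appendix~A]{bec2026} explain, their theorem is not a direct consequence of the latter result, because a projection inequality does not by itself make a divergence Bregman. None of these characterizations is used below.

\subsection{Contributions and Organisation of the Paper}

\begin{itemize}
\item We prove the theorem of \citet{bec2026} by a separation argument. On $k+2$ points, the family is defined by one equation $G=0$ and thus has two sides. For any divergence that is not a multiple of KL, we exhibit a density that the projection property would place on both sides at once.
\item The argument gives slightly more than the original statement (Theorem~\ref{thm:main}): $f$ need only be $C^1$, and a single space, chosen independently of $f$, suffices.
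\end{itemize}

Section~\ref{s:setting} gives the definitions and the theorem, and Section~\ref{s:connections} compares the two proofs. The proof is in Section~\ref{s:proof}, and Section~\ref{s:num} follows it on a three-point example.

\section{Formal setting and notation}
\label{s:setting}

Fix $k\ge1$ and a family $\T=(T^0,\dots,T^k)$ of real functions on $\R$, with $T^0\equiv1$. It is \emph{free} on a set if its restrictions to that set are linearly independent, and simply \emph{free} if it is free on $\R$.

On a finite space $\X=\{x_1,\dots,x_n\}\subset\R$, measures and functions are vectors of $\R^n$. Products, quotients and positivity are understood coordinatewise, and the \emph{mass} of a vector is the sum of its coordinates. We denote by $\Mset$ the set of positive vectors of mass one, and by $\mu(\T)=\sum_i\mu_i\T(x_i)$ the moment vector of $\mu$.

\subsection{Divergences and their families}

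\begin{definition}
A \emph{generator} is a strictly convex function $f:(0,\infty)\to\R$ with $f(1)=0$. For positive vectors $\mu,\nu$, we set
\[
\Df(\mu,\nu)=\sum_i\nu_i\,f(\mu_i/\nu_i).
\]
The generator $x\ln x$ gives $\KL$.
\end{definition}

All generators below are $C^1$, which for a convex function is the same as being differentiable. We have
\begin{equation}\label{eq:h}
\frac{\partial}{\partial\nu_i}\Df(\mu,\nu)=h(\mu_i/\nu_i),
\qquad\text{where}\quad h(x)=f(x)-xf'(x).
\end{equation}
Moreover $\Df(\mu,\cdot)$ is convex: $f$ is the supremum of its tangents, so $\nu_if(\mu_i/\nu_i)=\sup_{z>0}\{\mu_if'(z)+\nu_ih(z)\}$.

The \emph{$f$-exponential family} with reference measure $\lambda\in\Mset$ is
\[
\Ef(\lambda)=\bigl\{\nu\in\Mset:\ \text{for some }\theta\in\R^{k+1},\ f'(\nu_i/\lambda_i)=\theta^\top\T(x_i)\text{ for all }i\bigr\}.
\]
It contains $\lambda$, since $T^0\equiv1$.

\begin{remark}\label{rem:equiv}
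Adding a multiple of $x-1$ to $f$ affects neither $\Ef(\lambda)$ nor the values of $\Df$ on $\Mset\times\Mset$. Conversely, suppose that two generators give the same divergence between probability measures. Testing on two-point spaces shows that their difference $g$ satisfies $g(a)/(a-1)=g(b)/(b-1)$ for all $0<a<1<b$, so $g$ is a multiple of $x-1$.
\end{remark}

\subsection{Projection and moment matching}

\begin{definition}\label{def:adapted}
A generator $f$ is \emph{adapted on} a finite space $\X$ if, for all $\lambda,\mu\in\Mset$ and every $\bar\nu\in\Ef(\lambda)$ with $\bar\nu(\T)=\mu(\T)$,
\begin{equation}\label{eq:adapted}
\Df(\mu,\nu)\ge\Df(\mu,\bar\nu)\qquad\text{for all }\nu\in\Ef(\lambda).
\end{equation}
It is \emph{$\T$-entropy-adapted} if it is adapted on every finite $\X\subset\R$.
\end{definition}

The second notion is Definition~8 of \citet{bec2026}. For $C^2$ generators, the equivalence below is their main theorem.

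\begin{theorem}\label{thm:main}
Suppose that $\T$ is free, with $T^0\equiv1$ and $k\ge1$. For every $C^1$ generator $f$,
\[
f\text{ is $\T$-entropy-adapted}\iff \Df=A\cdot\KL\ \text{ on probability measures, for some }A>0.
\]
The implication from left to right only requires $f$ to be adapted on one space of $k+2$ points on which $\T$ is free.
\end{theorem}

\section{Connections and implications}
\label{s:connections}

\subsection{Relation with the original proof}

Two ideas are taken from \citet{bec2026}. The first is to aim at showing that $h$ is affine. The second is to prescribe likelihood ratios at points of small relative weight and let the other points absorb the constraints. We also use the standard description of an exponential family through the kernel of its moment matrix; see \citet{rauh2011}, whose Section~6 considers one-dimensional kernels for a different problem, and \citet{rauh2020} for deformed families.

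The proofs differ in how they exploit~\eqref{eq:adapted}. \citet{bec2026} differentiate the density $(f')^{-1}(\theta^\top\T)$ in $\theta$, which brings in $1/f''$. When $f''(1)=0$, they need a Sard argument to find a regular base point. They then differentiate again to obtain a linear relation for $h'$, construct up to $2k+3$ points on which to test it, and conclude separately in three cases.

Here the family is never parametrized, and we only record on which side of it a measure lies. This makes sense however singular the family is, so the base point can always be the reference measure. The choice of points reduces to picking a basis.

\subsection{The size of the space}

If $\T$ is free on a space of $k+1$ points, the moments determine the measure. Then $\bar\nu=\mu$ in~\eqref{eq:adapted}, and every generator is adapted on that space. By Theorem~\ref{thm:main}, adding any one further point leaves only the multiples of KL. The theorem also holds, with the same proof, when $\R$ is replaced by any set with at least $k+2$ elements.

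\section{Proof of Theorem~\ref{thm:main}}
\label{s:proof}

By Remark~\ref{rem:equiv} we may assume $f'(1)=0$. Then $f\ge0$, $h(1)=0$, and $(x-1)f'(x)>0$ for $x\ne1$.

The ``if'' direction is the Pythagorean identity of \citet{csiszar1975}, which we recall. If $\Df=A\cdot\KL$, then $f'=A\ln$ by Remark~\ref{rem:equiv}. For $\mu,\bar\nu,\nu$ as in Definition~\ref{def:adapted}, $\ln(\bar\nu/\nu)$ is therefore a linear combination of the $T^j$, and
\[
\KL(\mu,\nu)-\KL(\mu,\bar\nu)=\sum_i\mu_i\ln\frac{\bar\nu_i}{\nu_i}=\sum_i\bar\nu_i\ln\frac{\bar\nu_i}{\nu_i}=\KL(\bar\nu,\nu)\ge0.
\]

The converse takes two steps. Step~\ref{step:sep} shows that a measure which approximates $\mu$ better than its reconstruction lies on the same side of the family as $\mu$. Step~\ref{step:exchange} applies this to two targets on opposite sides, and deduces that $h$ is affine.

\paragraph{The space.}
Since $\T$ is free, the vectors $\T(x)$, $x\in\R$, span $\R^{k+1}$. Choosing $k+1$ points that give a basis, and any other point, we obtain a space of $n=k+2\ge3$ points on which $\T$ is free. Let $\X$ be any space with this property, and assume that $f$ is adapted on $\X$.

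The $(k+1)\times n$ matrix $(T^j(x_i))_{j,i}$ has rank $n-1$. Its kernel is thus spanned by one vector $v\neq0$, and its row space is $v^\perp$. As $T^0\equiv1$, we have $\sum_iv_i=0$, and we number the points so that $v_1>0>v_2$. For a positive vector $p$, put
\[
G(p)=\sum_iv_i\,f'(p_i).
\]
This continuous function does not depend on the reference measure, and for all $\lambda,\nu\in\Mset$,
\begin{equation}\label{eq:G}
\nu\in\Ef(\lambda)\iff G(\nu/\lambda)=0.
\end{equation}

\begin{step}[Separation]\label{step:sep}
Let $\sigma\in\{+1,-1\}$, and let $\lambda$, $\mu=\lambda+\sigma v$ and $\nu$ be positive vectors of the same mass $m$. If $\Df(\mu,\nu)<\Df(\mu,\lambda)$, then $\sigma\,G(\nu/\lambda)>0$.
\end{step}

\begin{proof}
For $t\in[0,1]$, let $\nu^t=(1-t)\mu+t\nu$. Since $\Df(\mu,\cdot)$ is convex, nonnegative and zero at $\mu$,
\[
\Df(\mu,\nu^t)\le t\,\Df(\mu,\nu)<\Df(\mu,\lambda).
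\]
This strict inequality persists when all the vectors are divided by $m$. But $\lambda/m$ belongs to $\Ef(\lambda/m)$ and has the same moments as $\mu/m$, because $v(\T)=0$. Hence~\eqref{eq:adapted} forces $\nu^t/m\notin\Ef(\lambda/m)$.

By~\eqref{eq:G}, the continuous function $t\mapsto\sigma\,G(\nu^t/\lambda)$ has no zero on $[0,1]$. Writing $r=\mu/\lambda$, so that $\sigma v_i=\lambda_i(r_i-1)$, its value at $t=0$ is
\[
\sum_i\lambda_i\,(r_i-1)\,f'(r_i)>0.
\]
It is therefore positive at $t=1$ as well.
\end{proof}

\begin{step}[Exchange]\label{step:exchange}
For all $0<a<1<b$, we have $\dfrac{h(a)}{a-1}=\dfrac{h(b)}{b-1}$.
\end{step}

\begin{proof}
Set $\alpha=1/(1-a)$, $\beta=1/(b-1)$ and $K=\alpha h(a)+\beta h(b)$. We must show that $K=0$. For $L>\max_i|v_i|$, define
\begin{gather*}
\lambda^+=(\beta v_1,\ \alpha|v_2|,\ L,\dots,L),\qquad
\lambda^-=(\alpha v_1,\ \beta|v_2|,\ L,\dots,L),\qquad
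\mu^\pm=\lambda^\pm\pm v,\\
u=\Bigl(\frac1{v_1},\ \frac1{|v_2|},\ -\frac{\alpha+\beta}{L},\ 0,\dots,0\Bigr).
\end{gather*}
These choices give
\begin{align*}
\mu^+/\lambda^+&=(b,\ a,\ 1+v_3/L,\dots,1+v_n/L),
& u\lambda^+&=(\beta,\ \alpha,\ -\alpha-\beta,\ 0,\dots,0),\\
\mu^-/\lambda^-&=(a,\ b,\ 1-v_3/L,\dots,1-v_n/L),
& u\lambda^-&=(\alpha,\ \beta,\ -\alpha-\beta,\ 0,\dots,0).
\end{align*}
In particular, for $|\varepsilon|$ small, $\mu^\pm$ and $(1+\varepsilon u)\lambda^\pm$ are positive and have the same mass as $\lambda^\pm$. By~\eqref{eq:h},
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}\Df\bigl(\mu^\pm,(1+\varepsilon u)\lambda^\pm\bigr)
=K-(\alpha+\beta)\,h(1\pm v_3/L).
\end{equation}

Suppose that $K\ne0$. As $h$ is continuous and $h(1)=0$, we can fix $L$ so large that both derivatives in~\eqref{eq:deriv} are nonzero with the sign of $K$. For a small $\varepsilon$ of the opposite sign, the vector $p=1+\varepsilon u$ then satisfies
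\[
\Df(\mu^+,p\lambda^+)<\Df(\mu^+,\lambda^+)
\qquad\text{and}\qquad
\Df(\mu^-,p\lambda^-)<\Df(\mu^-,\lambda^-).
\]
By Step~\ref{step:sep}, the first inequality gives $G(p)>0$ and the second gives $G(p)<0$, a contradiction.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Since $a$ and $b$ vary independently in Step~\ref{step:exchange}, and $h(1)=0$, there is a constant $A$ such that $h(x)=-A(x-1)$ for all $x>0$. Hence
\[
\Bigl(\frac{f(x)}{x}\Bigr)'=-\frac{h(x)}{x^2}=A\Bigl(\frac1x-\frac1{x^2}\Bigr).
\]
Integrating from $1$ gives $f(x)=A(x\ln x-x+1)$, and $A>0$ by strict convexity. Thus $\Df=A\cdot\KL$ on probability measures.
\end{proof}

\begin{remark}
For $f(x)=x\ln x-x+1$ we have $h(x)=1-x$ and $K=0$. The two derivatives in~\eqref{eq:deriv} are then $\pm(\alpha+\beta)v_3/L$. They are opposite, so no contradiction arises.
\end{remark}

\section{Numerical illustration}
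\label{s:num}

The proof turns any pair $a,b$ with $K\neq0$ into an explicit violation of~\eqref{eq:adapted}. Take $(x_1,x_2,x_3)=(-1,0,1)$ and $\T=(1,x)$, so that $v=(1,-2,1)$, and consider the Pearson generator $f(x)=(x-1)^2$, for which $h(x)=1-x^2$. With $a=1/2$, $b=2$ and $L=6$, the derivatives in~\eqref{eq:deriv} are $-5/12$ and $-29/12$. The choice $\varepsilon=1/20$ gives $p=(1.05,\,1.025,\,0.975)$ and the following values.
\[
\begin{array}{c|cccc}
\sigma&\lambda&\mu&\Df(\mu,\lambda)&\Df(\mu,p\lambda)\\\hline
+1&(1,4,6)&(2,2,7)&13/6\approx2.167&\approx2.161\\
-1&(2,2,6)&(1,4,5)&8/3\approx2.667&\approx2.555
\end{array}
\]
The density $p$ lowers the divergence in both rows. Since $G(p)=-1/20$, the conclusion of Step~\ref{step:sep} fails in the first row. Indeed, the segment from $\mu^+$ to $p\lambda^+$ passes through $q\lambda^+$, where $q=(279,268,257)/263$ is affine in $x$, and $\Df(\mu^+,q\lambda^+)\approx2.109<13/6$. After division by the common mass $11$, this is a member of the family that is closer to the target than the member with the correct moments.

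\section{Conclusion}

The characterization of KL by \citet{bec2026} follows from two observations on a space of $k+2$ points. The projection property keeps every better approximation of a target on the target's side of the family. Exchanging two likelihood ratios moves the target to the other side while leaving a first variation almost unchanged. Together they force $h$ to be affine. The argument relies on varying the reference measure, as Definition~\ref{def:adapted} allows, and it does not determine which generators satisfy~\eqref{eq:adapted} for one fixed reference measure.

\end{document}
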